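\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\dtv}{d_{TV}}
\begin{document}

\begin{center}
{\Large\textbf{A lossless reduction of right censored}}\\[2pt]
{\Large\textbf{Pareto-type extremes to complete data}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent We introduce an explicit transformation, with no tuning parameter,
that turns a randomly right censored Pareto-type sample of size $n$ into a
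pseudo-sample without censoring. For every $k=o(n)$, the $k$ largest
pseudo-observations are, up to scale, close in total variation to those of an
independent sample with the same tail index. Thus the limit laws of all
scale-invariant estimators, tests and threshold selection rules based on the
extremes of complete data carry over to censored data. The result requires a mild
smoothness condition on the censored distribution and only regular variation
of the censoring one, whatever the strength of censoring. We also prove that
the transformation loses no information on the tail, in the sense of Le Cam.
As an application, we derive kernel estimators that improve on the
Nelson-Aalen ones.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} Primary 62G32; 62N01;
62B15; 62G20.

\section{\textbf{Introduction}}

\noindent Let $X_1,\dots,X_n$ and $C_1,\dots,C_n$ be independent samples of two
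positive random variables (rv's) $X$ and $C$, with cumulative distribution
functions (cdf's) $F$ and $G$. Only $Z_i:=\min(X_i,C_i)$ and
$\delta_i:=\II_{\{X_i\le C_i\}}$ are recorded. We take $F$ continuous, while $G$
may have atoms, as happens with policy limits in insurance. Both tails
$\Fb:=1-F$ and $\Gb:=1-G$ are of Pareto type: for some $\gamma_1,\gamma_2>0$ and
all $y>0$,
\begin{equation}
\lim_{x\to\infty}\frac{\Fb(xy)}{\Fb(x)}=y^{-1/\gamma_1}\quad\text{and}\quad
\lim_{x\to\infty}\frac{\Gb(xy)}{\Gb(x)}=y^{-1/\gamma_2}.\label{RV}
\end{equation}
Let $H$ be the cdf of $Z$, let $H^{(1)}(x):=\PP(Z\le x,\delta=1)$ and
$\Hb^{(1)}(x):=\PP(Z>x,\delta=1)$, and denote the empirical versions of $\Hb$ and
$\Hb^{(1)}$ by $\Hb_n$ and $\Hb_n^{(1)}$. The proportion $\Hb^{(1)}(x)/\Hb(x)$ of
non-censored values above $x$ tends to $p:=\gamma_2/(\gamma_1+\gamma_2)$, and $H$
has tail index $\gamma:=p\gamma_1$.

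Inference on $\gamma_1$ has progressed by adapting complete data procedures one
after another. Beirlant et al.\ (2007) and Einmahl et al.\ (2008) divide a
classical estimator of $\gamma$ by an estimator of $p$. Bias reduction is
treated by Beirlant et al.\ (2016), and trimming, kernels and threshold
selection by Bladt et al.\ (2021). These works cover all $p$, under second-order
assumptions that involve $G$ as well as $F$. Another approach, initiated by Worms
and Worms (2014), integrates a product-limit estimator of $F$; see Beirlant et
al.\ (2019), Necir and Soltane (2021), Bladt and Rodionov (2023) and, for
functional limits and goodness-of-fit, Bladt and \O hlenschl\ae ger (2024). The
asymptotic normality of its Hill-type estimators requires $p>1/2$. Recently,
Necir et al.\ (2026) reached all $p$ with a weighted and truncated estimator,
under a second-order condition on both cdf's.

Our starting point is the Nelson-Aalen kernel estimator $\widehat\gamma_{1,K}$ of
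Guesmia et al.\ (2025), built on the $m$ largest $Z$'s and a bounded
non-increasing kernel $K$. For $p>1/2$, they show that its asymptotic bias
constant and variance are
\[
\mu_K:=\int_0^1s^{-\tau_1}K(s)\,ds\quad\text{and}\quad
\frac{\sigma_K^2}{m}:=\frac{\gamma_1^2}{m}\int_0^1s^{1-1/p}K^2(s)\,ds,
\]
where $\tau_1$ is the second-order parameter of $F$. If we set
$L(u):=pu^{p-1}K(u^p)$, these become
\begin{equation}
\mu_K=\int_0^1u^{-p\tau_1}L(u)\,du\quad\text{and}\quad
\frac{\sigma_K^2}{m}=\frac{\gamma_1^2}{pm}\int_0^1L^2(u)\,du.\label{clue}
\end{equation}
We recognize the formulas of Cs\"org\H{o} et al.\ (1985) for the kernel $L$,
applied to the $pm$ largest values of a \emph{complete} sample with tail index
$\gamma_1$ and second-order parameter $p\tau_1$. The condition $p>1/2$ only says
that $L$ is square integrable. Since this coincidence occurs for every $K$, one
may suspect that such a complete sample is hidden in the censored one. The aim of
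this paper is to exhibit it.

The construction stretches the logarithmic axis by the inverse of the
non-censored proportion. Define
\[
\psi(x):=\exp\int_1^x\frac{\Hb(y)}{\Hb^{(1)}(y)}\frac{dy}{y}\quad\text{and}\quad
\psi_n(x):=\exp\int_{Z_{1:n}}^x\frac{\Hb_n(y)}{\Hb_n^{(1)}(y)}\frac{dy}{y},
\]
where $Z_{1:n}\le\dots\le Z_{n:n}$ are the order statistics. Let $F_*$ be the cdf
of $\delta\psi(Z)$. The \emph{de-censored sample} is
\begin{equation}
\widehat X_i:=\psi_n(Z_i)\ \text{ if }\delta_i=1,\qquad
\widehat X_i:=0\ \text{ if }\delta_i=0.\label{decens}
\end{equation}
If $W_1>W_2>\cdots$ are the non-censored observations, its scaled log-spacings
are
\begin{equation}
V_j:=j\log\frac{\widehat X_{n-j+1:n}}{\widehat X_{n-j:n}}
=\int_{W_{j+1}}^{W_j}n\Hb_n(x)\frac{dx}{x}.\label{V}
\end{equation}
In other words, $V_j$ is the sum of the terms $i\log(Z_{n-i+1:n}/Z_{n-i:n})$ over
those $i$ for which exactly $j$ of the $i$ largest observations are non-censored.
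Hill's estimator computed from \eqref{decens} is the estimator of Beirlant et
al.\ (2007), except for the contribution of the interval above $W_1$.

The $V_j$'s are total times on test between successive failures, on the
logarithmic scale. For a constant hazard rate, such times are known to be
independent and exponential when they are numbered from the first failure
(Barlow and Proschan, 1969; see also Aalen and Hoem, 1978), which extends the
representation of R\'enyi (1953). Extreme value procedures number them from the
\emph{last} failure, whose rank depends on all of them. The classical argument
does not allow this renumbering, and justifying it is the main part of our work.
For complete data, the approximation of log-spacings by independent exponential
rv's is due to Beirlant et al.\ (1999) and Feuerverger and Hall (1999), and total
variation approximations of extremes are developed in Reiss (1989).

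Section \ref{sec2} contains the main results. Section \ref{sec3} applies them to
the choice of the kernel and of the sample fraction. The proofs are gathered in
Section \ref{sec4}. All our results are asymptotic, and finite sample behavior is
not examined here.

\section{\textbf{Main results}}\label{sec2}

\noindent Throughout, $k=k_n$ is an integer sequence such that
\begin{equation}
k\to\infty\quad\text{and}\quad k/n\to0,\quad\text{as }n\to\infty.\label{k}
\end{equation}
Statistics are defined arbitrarily on the event, of vanishing probability, that
fewer than $k+1$ observations are non-censored. We put
$U^{(1)}(t):=\inf\{x:\Hb^{(1)}(x)\le1/t\}$, so that the tail quantile function of
$F_*$ is $U_*:=\psi\circ U^{(1)}$ for large $t$. The usual second-order condition
on $F$ reads
\begin{equation}
\lim_{x\to\infty}\frac{\Fb(xy)/\Fb(x)-y^{-1/\gamma_1}}{A_1(x)}
=y^{-1/\gamma_1}\frac{y^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\quad y>0,
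\label{second}
\end{equation}
where $\tau_1\le0$, the case $\tau_1=0$ being understood by continuity, and $A_1$
tends to zero with a constant sign. It is not needed in our three theorems, but
it serves to describe $F_*$.

\begin{proposition}\label{prop}
Under \eqref{RV}, $F_*$ is of Pareto type with tail index $\gamma_1$. If
\eqref{second} also holds, then, with $A_*(t):=A_1(U^{(1)}(t))$,
\[
\lim_{t\to\infty}\frac{U_*(tz)/U_*(t)-z^{\gamma_1}}{A_*(t)}
=z^{\gamma_1}\frac{z^{p\tau_1}-1}{p\tau_1},\quad z>0.
\]
\end{proposition}

\noindent Our smoothness condition concerns $F$ alone.

\begin{itemize}
\item[{$[S]$}] On some interval $[x_0,\infty)$, $F$ has a positive density $F'$,
the function $\gamma_F(x):=\Fb(x)/(xF'(x))$ is locally absolutely continuous, and
$|x\gamma_F'(x)|\le\varepsilon(\log x)$ for a non-increasing integrable function
$\varepsilon$.
\end{itemize}

\noindent The Burr, Fr\'echet, generalized Pareto and log-gamma models all satisfy
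$[S]$, with $\varepsilon(t)$ a multiple of $t^{-2}$. Under \eqref{RV} and $[S]$
we have $\gamma_F(x)\to\gamma_1$.

We write $\dtv$ for the total variation distance between the laws of two random
vectors, and $\xi_1,\xi_2,\dots$ for independent standard exponential rv's. For
any sample $Y=(Y_1,\dots,Y_n)$, let
$\mathbf R_k(Y):=(Y_{n-j+1:n}/Y_{n-k:n})_{1\le j\le k}$.

\begin{theorem}\label{th1}
Assume \eqref{RV} and $[S]$, and let $X^*$ be a sample of $n$ independent rv's
with cdf $F_*$. Then, for every sequence $k$ satisfying \eqref{k},
\begin{equation}
\dtv\big(\mathbf R_k(\widehat X),\mathbf R_k(X^*)\big)\to0,
\quad\text{as }n\to\infty.\label{transfer}
\end{equation}
Moreover, with $g(j):=\gamma_F(U^{(1)}(n/j))$,
\begin{equation}
\dtv\big((V_j)_{1\le j\le k},(g(j)\xi_j)_{1\le j\le k}\big)\to0.\label{erm}
\end{equation}
\end{theorem}

The next theorem shows that nothing is lost, even for a statistician who knows
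$G$ and the central part of $F$. Fix $G$ and a cdf $F_0$ satisfying \eqref{RV} and
$[S]$, and let $x_n\to\infty$ at any speed. Denote by $\Theta_n$ the set of all
cdf's $F$ that coincide with $F_0$ on $(0,x_n]$ and satisfy $[S]$ with the same
$x_0$ and $\varepsilon$.

\begin{theorem}\label{th2}
Let $k$ satisfy \eqref{k} and $k\ge2n\Fb_0(x_n)\Gb(x_n)$. Then \eqref{transfer}
and \eqref{erm} hold uniformly over $F\in\Theta_n$. In addition, there are Markov
kernels $\mathcal M_n$, not depending on $F$, such that
\[
\sup_{F\in\Theta_n}\dtv\Big(\mathcal M_n\big(\mathbf R_k(\widehat X)\big),
(Z_i,\delta_i)_{1\le i\le n}\Big)\to0 .
\]
Hence the experiments, indexed by $F\in\Theta_n$, in which one observes the whole
censored sample, $\mathbf R_k(\widehat X)$ or $\mathbf R_k(X^*)$ are
asymptotically equivalent in the sense of Le Cam.
\end{theorem}

Without any smoothness, we still have a censored version of R\'enyi's
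representation.

\begin{theorem}\label{th3}
Assume only \eqref{RV} and \eqref{k}, and let
$E_j:=\int_{W_{j+1}}^{W_j}n\Hb_n\,dF/\Fb$. Then
\[
\dtv\big((E_j)_{1\le j\le k},(\xi_j)_{1\le j\le k}\big)\to0,
\quad\text{as }n\to\infty.
\]
\end{theorem}

\begin{remark}\label{rem1}
By \eqref{transfer}, any measurable function of $\mathbf R_k$ has the same limit
law on the de-censored sample as on a complete sample from $F_*$, under any
normalization. Tests keep their asymptotic level and power, and confidence
intervals their coverage. No continuity of the statistic is required.
\end{remark}

\begin{remark}
There is no bias condition on $k$, so that $k=[n/\log\log n]$ is allowed. This is
what makes it possible to transfer estimators of the second-order parameter and
data-driven thresholds, which use many more order statistics than the final
estimate does.
\end{remark}

\begin{remark}
It is not claimed that $\psi_n$ may be replaced by $\psi$. Its error is of the
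same order as the sampling error, and \eqref{transfer} is a statement on laws
only. Note also that the information on $\gamma_1$ is preserved, but that the
quantiles of $F_*$ are not those of $F$.
\end{remark}

\section{\textbf{Optimal kernel and sample fraction}}\label{sec3}

\noindent Let $L$ be a function of bounded variation on $[0,1]$, possibly signed,
with $\int_0^1L=1$. The kernel estimator of the de-censored sample is
\[
\widetilde\gamma_{1,L}:=\sum_{j=1}^kw_jV_j,\qquad
w_j:=\int_{(j-1)/k}^{j/k}L(u)\,du .
\]
For such linear statistics, Theorem \ref{th3} suffices and $[S]$ may be dropped.

\begin{corollary}\label{cor}
Assume \eqref{RV}, \eqref{k} and \eqref{second}, and that
$\sqrt kA_*(n/k)\to\lambda\in\mathbb R$. Then, for every $0<p<1$,
\[
\sqrt k\,(\widetilde\gamma_{1,L}-\gamma_1)\overset{\mathcal D}{\to}
\mathcal N\Big(\lambda\int_0^1u^{-p\tau_1}L(u)\,du,\
\gamma_1^2\int_0^1L^2(u)\,du\Big).
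\]
\end{corollary}

Suppose now that $F$ belongs to Hall's model, that is
$\Fb(x)=C_1x^{-1/\gamma_1}\{1+(C_2+o(1))x^{\tau_1/\gamma_1}\}$ with $\tau_1<0$ and
$C_2\ne0$, and that $\Gb(x)\sim D_1x^{-1/\gamma_2}$. Put $\rho:=-p\tau_1$. Then
$A_*(t)\sim c_*t^{-\rho}$ for some $c_*\neq0$, so $F_*$ belongs to Hall's model as
well. For $L\ge0$, the asymptotic mean squared error (AMSE) given by Corollary
\ref{cor} is smallest at
\[
k_{opt}\sim\left\{\frac{\gamma_1^2\int L^2}
{2\rho c_*^2\left(\int u^\rho L\right)^2}\right\}^{1/(1+2\rho)}
n^{2\rho/(1+2\rho)} .
\]
Its minimum depends on $L$ through the factor
$\{(\int L^2)^{\rho}\int u^\rho L\}^{2/(1+2\rho)}$. As in Cs\"org\H{o} et al.\
(1985), this factor is minimized among non-negative kernels by
\[
L_\rho(u):=(1+1/\rho)(1-u^\rho),\quad0\le u\le1,
\]
and only by its rescaled versions (see Subsection \ref{sublast}). By
\eqref{clue}, the estimators $\widehat\gamma_{1,K}$ correspond to unbounded
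kernels $L$. Therefore, for $p>1/2$, each of them has a strictly larger minimal
AMSE than $\widetilde\gamma_{1,L_\rho}$. For the biweight kernel and $\tau_1=-1$,
the ratio is about $1.33$ at $p=0.6$, and it tends to infinity as
$p\downarrow1/2$.

The unknown constants in $k_{opt}$ can be handled as for complete data. For
instance, Drees and Kaufmann (1998) give a sequential rule $\widehat k$, based on
Hill's estimator and stopping at an index $o_\PP(n)$, such that in Hall's model
$\widehat k/k_{opt}\to1$ in probability and Hill's estimator has the same limit
law at $\widehat k$ as at $k_{opt}$. Under $[S]$, Remark \ref{rem1} gives both
conclusions for $\widetilde\gamma_{1,L}$ with $L\equiv1$. The rule is simply run on
\eqref{decens}, without knowledge of $p$, $\tau_1$ or $G$.

\section{\textbf{Proofs}}\label{sec4}

\noindent The letter $c$ denotes positive constants that do not depend on $n$,
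which is assumed large. We put $q:=1-p$ and write $\|\cdot\|$ for the norm of
$L^2(\PP)$. To get the uniformity in Theorem \ref{th2}, we allow $F\in\Theta_n$ to
vary with $n$. In that case $\gamma_1$, $\gamma$ and $p$ refer to $F_0$, and
$\gamma_F(x)\to\gamma_1$ as $x$ and $n$ both tend to infinity.

\subsection{Reduction to a marked Poisson process}

We have
\begin{equation}
\frac{\Hb^{(1)}(x)}{\Hb(x)}=\int_1^\infty\frac{\Gb(xt)}{\Gb(x)}
\frac{dF(xt)}{\Fb(x)}\to p\quad\text{and}\quad\frac{\Hb(x-)}{\Hb(x)}\to1,
\label{top}
\end{equation}
because the integrand converges uniformly and the integrating measure weakly.

Let $z(s):=H^{\leftarrow}(1-s/n)$ and $\pi(s):=(dH^{(1)}/dH)(z(s))$. The sample
can be generated as the image under $z$ of $n$ uniform points on $(0,n)$, a point
at $s$ being \emph{marked} (non-censored) with probability $\pi(s)$. Since
$H^{(1)}$ is continuous, $\pi(s)=0$ when $z(s)$ is an atom of $H$, and otherwise
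$n\Hb(z(s))=s$. Hence
\[
a(s):=\int_0^s\pi(u)\,du=n\Hb^{(1)}(z(s)),
\]
and $z$ maps the measure $\pi(s)\,ds/s$ onto $dF/\Fb$.

Put $s^*:=4k/p$. Then $z(s^*)\to\infty$, and $(0,s^*]$ contains at least $k+1$
marked points with probability tending to one. The binomial and Poisson laws for
the number of points in $(0,s^*]$ are within $s^*/n$ in total variation (Barbour
and Hall, 1984). We may therefore work with a unit Poisson process
$S_1<S_2<\cdots$ on $(0,\infty)$, after resetting $\pi:=p$ on $(s^*,\infty)$. By
\eqref{top},
\begin{equation}
\eta:=\sup_{s>0}|a(s)/s-p|\to0 .\label{eta}
\end{equation}
Let $N(s)$ and $N^0(s)$ count the marked and unmarked points in $(0,s]$, and set
\[
Y:=N+N^0,\qquad y(s):=Y(s)/s-1 .
\]
Let $T_1<T_2<\cdots$ be the marked points and $T:=T_{k+1}$.

For Theorem \ref{th3} we take $g\equiv1$. Under $[S]$ we take
$g(u):=\gamma_F(U^{(1)}(n/u))$ for $0<u\le a(s^*)$, extend $g$ as a constant
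beyond $a(s^*)$, and put $g(0):=\gamma_1$. Let $\omega(s)$ be the essential
supremum of $|ug'(u)/g(u)|$ over $ps/4\le u\le2s$. In both cases,
\begin{equation}
\Omega:=\sup_s\omega(s)+\int_0^\infty\omega(s)\frac{ds}s
+\sup_u\Big|\log\frac{g(u)}{g(0)}\Big|\to0 .\label{Omega}
\end{equation}
Indeed, if $u=n\Hb^{(1)}(x)$, then
$-d\log u/d\log x=\Hb/(\Hb^{(1)}\gamma_F)\to1/\gamma$. So
$|ug'(u)/g(u)|\le c\,\varepsilon(\log x)$. As $\varepsilon$ is monotone, the first
two terms of $\Omega$ are at most $c\,\varepsilon(t)+c\int_t^\infty\varepsilon$
with $t=\log z(s^*)$.

Finally, define
\[
\kappa(s):=\frac{g(a(s))}{g(N(s-))},\quad
\Lambda^1(s):=\int_0^s\kappa Y\pi\frac{du}u,\quad
\Lambda^0(s):=\int_0^sY(1-\pi)\frac{du}u,
\]
and $e_j:=\Lambda^1(T_{j+1})-\Lambda^1(T_j)$. On $\{T\le s^*\}$ and for
$1\le j\le k$,
\begin{equation}
e_j=E_j\ \text{ for the first choice of }g,\qquad
e_j=V_j/g(j)\ \text{ for the second.}\label{ej}
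\end{equation}

\subsection{Two lemmas}

\begin{lemma}\label{lem1}
Let
\[
D:=\prod_{j=1}^{k+1}\kappa(T_j)\,
\exp\Big\{-\int_0^T(\kappa-1)(1+y)\pi\,ds\Big\}.
\]
Then $\|D-1\|\to0$. The same is true if $\pi\equiv1$, with $g$ unchanged.
\end{lemma}

\begin{proof}
We only use \eqref{Omega} and $ps/2\le a(s)\le s$. Call $s$ \emph{regular} if
$|N(s-)-a(s)|\le a(s)/2$ and $|Y(s)-s|\le s$. Then
\begin{equation}
|\kappa(s)-1|\le c\,\Omega\ \text{ for all }s,\qquad
|\kappa(s)-1|\le c\,\omega(s)\frac{|N(s-)-a(s)|}{s}\ \text{ for regular }s.
\label{kappa}
\end{equation}
Let $\nu$ be the least positive integer such that all $s\ge\nu$ are regular.
Chernoff's bound gives $\PP(\nu\ge m)\le ce^{-m/c}$. By \eqref{kappa},
\[
\Gamma:=\int_0^\infty|\kappa-1|\,(|\kappa-1|+|y|)\,ds
\le c\,\Omega\,\Gamma_1+c\int_1^\infty\omega(s)\Xi(s)\frac{ds}s,
\]
where $\Gamma_1:=\nu+\int_0^\nu Y\,ds/s$ and
\[
\Xi(s):=s^{-1}\{(N(s-)-a(s))^2+(Y(s)-s)^2\}\,\II_{\{s\text{ regular}\}}.
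\]
For a small fixed $t>0$, Bernstein's inequality yields $\EE e^{t\Xi(s)}\le c$ for
all $s$. We also have $\EE e^{t\Gamma_1}\le c$, by summing over the values of
$\nu$ and using the Cauchy-Schwarz inequality together with
$\EE\exp(t\int_0^mY\,ds/s)=e^{mt/(1-t)}$. Jensen's inequality and \eqref{Omega} now
show that $\EE e^{C\Gamma}\to1$ for every fixed $C$.

For real $m$, the stochastic exponential
\[
\mathcal E_m:=\prod_{j\le k+1}\kappa^m(T_j)\exp\Big\{-\int_0^T(\kappa^m-1)\pi\,ds\Big\}
\]
has mean at most one. Taylor's formula gives
$D^{\pm2}\le\mathcal E_{\pm4}^{1/2}e^{c\Gamma}$, so $\EE D^{\pm2}\le1+o(1)$. Hence
$\EE(D-1)^2\le\EE(D-1/D)^2\to0$.
\end{proof}

\begin{lemma}\label{lem2}
We have $\dtv\big((e_j)_{1\le j\le k},(\xi_j)_{1\le j\le k}\big)\to0$.
\end{lemma}

\begin{proof}
We first introduce a $\sigma$-finite measure $\QQ$ under which the $e_j$'s are
exactly independent and exponential. It is suggested by the representation of the
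Yule process as a mixed Poisson process (Kendall, 1966). We then approximate
$d\PP/d\QQ$ by a weight whose integral, for fixed $e_j$'s, is at most $1+o(1)$.
This weight acts on the first point and on the unmarked points only, in the spirit
of the guided processes of Delyon and Hu (2006). The symbols $o_\PP$ and $O_\PP$
always refer to $\PP$.\smallskip

\noindent\textbf{Step 1: the reference measure.} Under $\QQ$, the point $S_1$ is
distributed according to $ds/s$, and its mark $\delta$ equals one with probability
$\pi(S_1)$. Independently, take standard exponential rv's $e_0,e_1,\dots$ and a
unit Poisson process $\Pi^0$, all independent. Let $\Pi^1$ be the counting process
with interarrival times $e_\delta,e_{\delta+1},\dots$, and construct the path, from
one jump to the next, by
\[
N=\delta+\Pi^1(\Lambda^1),\qquad N^0=1-\delta+\Pi^0(\Lambda^0)
\qquad\text{on }[S_1,\infty).
\]
This is the usual time change construction (Ethier and Kurtz, 1986, Chapter 6),
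and it agrees with the earlier definition of $e_1,e_2,\dots$. After $S_1$, the
compensators of $N$ and $N^0$ are $\Lambda^1$ and $\Lambda^0$. Let $\mathcal G_s$
be generated by $S_1$, $\delta$, the \emph{whole} sequence $(e_j)$ and the path up
to $s$. Since $\Pi^0$ is independent of $(e_j)$, the compensator of $N^0$ after
$S_1$ is still $\Lambda^0$ in the filtration $(\mathcal G_s)$.

From now on, both measures are restricted to the path up to $T$. Put $m:=Y(T)$ and
\[
\Lambda(s):=\int_0^sY\frac{du}u=\sum_{S_i\le s}\log(s/S_i).
\]
Apart from the common factors $\pi(S_i)$ or $1-\pi(S_i)$, the path has density
$e^{-T}$ under $\PP$, and under $\QQ$ it has density
\[
\frac{1}{S_1}\prod_{i=2}^m\frac{i-1}{S_i}\;e^{-\Lambda(T)}
\frac{D}{\kappa(S_1)^\delta}=\frac{(m-1)!}{T^m}\frac{D}{\kappa(S_1)^\delta}.
\]
Let $b(u):=\inf\{s:a(s)\ge u\}$, so that $b(u)\sim u/p$ uniformly in $u$. Let
$f(s,\cdot)$ be the centered normal density with variance
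\[
v(s):=\frac1{b(k)}+\int_s^{b(k)}\frac{1-\pi(u)}{u^2}\,du,\qquad0<s\le2b(k).
\]
By \eqref{eta} and an integration by parts, $q/(2s)\le v(s)\le2/s$. Under $\PP$ we
have $T/b(k)\to1$, hence $Tv(T)\to1$, and $m-T=O_\PP(\sqrt k)$. Lemma \ref{lem1}
and Stirling's formula give
\begin{equation}
\frac{d\PP}{d\QQ}=\frac{\kappa(S_1)^\delta}{D}\frac{T^me^{-T}}{(m-1)!}
=f(T,y(T))\,(1+o_\PP(1)).\label{dPdQ}
\end{equation}

\noindent\textbf{Step 2: predicting $y(T)$ from the $e_j$'s.} Choose
$r=2^{l_0}\to\infty$ so slowly that $r\le\sqrt k$ and $r^2(\eta+\Omega)\to0$. Let
$\sigma$ be the infimum of those $s\ge r$ for which
\[
s\ge\min(T,2b(k))\quad\text{or}\quad\max(|N(s)-a(s)|,|Y(s)-s|)>s^{2/3}.
\]
By Doob's inequality on dyadic intervals, the event $\mathcal A:=\{\sigma=T>r\}$
has probability tending to one, and
\begin{equation}
\Big\|\sup_{s\ge t}|y(s)|\Big\|\le ct^{-1/2}.\label{ysup}
\end{equation}
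Put $\beta(s):=1/b(N(s-))$ for $s>T_1$ and $\beta(s):=0$ otherwise, and define
\[
I(s):=\int_0^s\beta\,d(N-\Lambda^1),\qquad\zeta(s):=y(s)+I(T)-I(s).
\]
Since $I(T_{j+1})-I(T_j)=(1-e_j)/b(j)$, the rv $I(T)$ is a function of
$e_1,\dots,e_k$. Thus $\zeta$ is $(\mathcal G_s)$-adapted, and $\zeta(T)=y(T)$. For
$l\ge l_0$, let $s_l:=\min(2^l,\sigma)$ and
\[
\zeta_l(s):=\zeta(s_l)+\int_{s_l}^s\frac{d(N^0-\Lambda^0)(u)}{u}\quad
(s_l\le s\le s_{l+1}),\qquad\Delta_l:=\zeta(s_{l+1})-\zeta_l(s_{l+1}).
\]
From $dy=s^{-1}\{dY-(1+y)\,ds\}$ we get, with integrals over $(s_l,s_{l+1}]$,
\begin{equation}
\Delta_l=\int\Big(\frac1s-\beta\Big)(dN-\pi\,ds)
-\int\Big(\frac1s-\beta\Big)y\pi\,ds
+\int\beta(1+y)(\kappa-1)\pi\,ds.\label{Delta}
\end{equation}
Let $d:=2^{2(l+1)/3}$. For $\pi(s)\,ds$-almost every $s$ we have $s=b(a(s))$. On
this interval, both $1/s$ and $\beta(s)$ then lie between $1/b(a(s)+d)$ and
$1/b(a(s)-d)\le c2^{-l}$. The substitution $u=a(s)$ and the monotonicity of $b$
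give
\[
\int\Big|\frac1s-\beta\Big|\pi\,ds
\le\int_{a(2^l)}^\infty\Big\{\frac1{b(u-d)}-\frac1{b(u+d)}\Big\}du
\le\frac{2d}{b(a(2^l)-d)}\le c2^{-l/3}.
\]
So the first term of \eqref{Delta}, a $\PP$-martingale increment, has norm at most
$c2^{-2l/3}$. The same bound holds for the second, because $|y|\le s^{-1/3}$ almost
everywhere on the interval. For the third, \eqref{kappa} gives
$\|\kappa(s)-1\|\le c\,(\omega(s)+s^{-1/2})s^{-1/2}$. Altogether,
\begin{equation}
\|\Delta_l\|\le c2^{-l/2}\epsilon_l,\qquad
\epsilon_l:=2^{-l/6}+\int_{2^l}^{2^{l+1}}\omega(s)\frac{ds}s,\qquad
\sum_{l\ge l_0}\epsilon_l\to0 .\label{Deltabound}
\end{equation}
Next, $d(N^0-\Lambda^0)=\{dN^0-(1-\pi)\,ds\}-y(1-\pi)\,ds$. By Doob's inequality and
\eqref{ysup}, $\sup_s|\zeta_l(s)-\zeta(s_l)|$ has norm at most $c2^{-l/2}$. On
$\mathcal A$, we sum the increments of $\zeta$ backwards from $\zeta(T)=y(T)$ and
obtain
\begin{equation}
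\|\bar\zeta_l\|\le c2^{-l/2},\quad\text{where }
\bar\zeta_l:=\II_{\mathcal A\cap\{2^l<T\}}\sup_{s_l\le s\le s_{l+1}}|\zeta_l(s)|.
\label{zeta}
\end{equation}

\noindent\textbf{Step 3: the weight after time $r$.} With $f$ and its derivatives
evaluated at $(s,x)=(s,\zeta_l(s))$, put
\[
\theta_l(s):=\frac1f\Big[\partial_sf+(1+y)(1-\pi)
\Big\{f\Big(s,x+\frac1s\Big)-f-\frac1s\partial_xf\Big\}\Big]
\]
and
\[
M:=\prod_{l\ge l_0}\frac{f(s_{l+1},\zeta_l(s_{l+1}))}{f(s_l,\zeta(s_l))}
\exp\Big\{-\int_{s_l}^{s_{l+1}}\theta_l\,ds\Big\}.
\]
Under $\QQ$, $N^0$ has $(\mathcal G_s)$-intensity $(1+y)(1-\pi)$. By the change of
variables formula, each factor of $M$ is the terminal value of a positive local
martingale that starts from one at $s_l$. Therefore
\begin{equation}
\EE_\QQ[M\mid\mathcal G_r]\le1 .\label{super}
\end{equation}

We now evaluate $M$ under $\PP$. Since
$\partial_sf=-(1-\pi)\partial_x^2f/(2s^2)$ and $v(s)$ is of order $1/s$, Taylor's
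formula gives, for $|x|\le1$ and $|y|\le1$,
\[
|\theta_l(s)|\le cs^{-1}|y|(1+sx^2)+cs^{-3/2}(1+s^{3/2}|x|^3).
\]
By \eqref{zeta} and Chebyshev's inequality, $\bar\zeta_l\le2^{-7l/15}$ for all
$l\ge l_0$ with probability tending to one. On the intersection of this event with
$\mathcal A$ we have $|\theta_l(s)|\le cs^{-5/4}$, so that
$\sum_l\int|\theta_l|\,ds\le cr^{-1/4}$. Furthermore, on $\mathcal A$,
\[
\sum_{l\ge l_0}\Big|\log\frac{f(s_{l+1},\zeta_l(s_{l+1}))}
{f(s_{l+1},\zeta(s_{l+1}))}\Big|
\le c\sum_{l\ge l_0}2^l\big(\bar\zeta_l|\Delta_l|+\Delta_l^2\big).
\]
By \eqref{Deltabound} and \eqref{zeta}, the right-hand side has mean at most
$c\sum_l\epsilon_l\to0$. The product thus telescopes to
\begin{equation}
M=\frac{f(T,y(T))}{f(r,\zeta(r))}\,(1+o_\PP(1)).\label{M}
\end{equation}

\noindent\textbf{Step 4: the weight up to time $r$.} Let $t_1<t_2<\cdots$ be the
jump times of $t\mapsto\Pi^1(pt)+\Pi^0(qt)$, and $t_0:=0$. With the integer parts
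$i_0:=[r-r^{3/4}]$ and $j_0:=[pr]$, define
\[
\chi:=\log i_0-\sum_{i=1}^{i_0-1}\frac{t_i-t_{i-1}}i
+\sum_{j=j_0}^k\frac{1-e_j}{b(j)},\qquad
\Phi:=\II_{\mathcal B}\,f(r,\chi-\log S_1),
\]
where $\mathcal B:=\{r<T,\ t_{i_0}<\min(\Lambda^1(r)/p,\Lambda^0(r)/q)\}$. The $t_i$'s
below this minimum can be read from the path up to $r$: they are the numbers
\begin{equation}
\Lambda^1(S_i)/p\ \ (S_i\text{ marked}),\qquad
\Lambda^0(S_i)/q\ \ (S_i\text{ unmarked}),\qquad S_1<S_i\le r,\label{list}
\end{equation}
that lie below it. So $\Phi$ is a $\mathcal G_r$-measurable function of the path up
to $T$.

Under $\QQ$, the rv $\chi$ is a function of $\delta$, $(e_j)$ and $\Pi^0$, and does
not otherwise involve $S_1$. For any real $x$ we have
$\int_0^\infty f(r,x-\log s)\,ds/s=1$, while \eqref{eta} and an integration by parts
give
\[
\Big|\int_0^\infty\pi(s)f(r,x-\log s)\frac{ds}s-p\Big|\le c\eta\sqrt r .
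\]
We use \eqref{super}, and then integrate over $S_1$ separately for $\delta=1$ and
$\delta=0$. For every Borel set $B\subset\mathbb R^k$, this yields
\begin{equation}
\int\II_{\{(e_1,\dots,e_k)\in B\}}\Phi M\,d\QQ
\le(1+c\eta\sqrt r)\,\PP\big((\xi_1,\dots,\xi_k)\in B\big).\label{mass}
\end{equation}

It remains to evaluate $\Phi$ under $\PP$. By \eqref{eta},
$|\int_{S_i}^s(\pi-p)\,du/u|\le\eta(2+\log(r/S_1))$ for $S_i\le s\le r$. Together
with \eqref{kappa}, this shows that $\Lambda^1/p$ and $\Lambda^0/q$ differ from
$\Lambda$ on $(0,r]$ by at most
\[
\varrho:=c(\eta+\Omega)Y(r)(1+|\log(r/S_1)|)=o_\PP(r^{-1/2}).
\]
With probability tending to one, $S_{i_0+1}\le r-r^{3/4}/2$, and then
$\Lambda(r)-\Lambda(S_{i_0+1})\ge r^{3/4}/4$. Ordering the numbers \eqref{list}, we
deduce that $\PP(\mathcal B)\to1$ and that $|t_i-\Lambda(S_{i+1})|\le\varrho$ for
$i\le i_0$ on $\mathcal B$. Now
$\log(S_{i+1}/S_i)=\{\Lambda(S_{i+1})-\Lambda(S_i)\}/i$, so a summation by parts
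gives
\begin{align*}
\chi-\log S_1&=\log(i_0/S_{i_0})+I(T)-I(T_{j_0})+O(\varrho)\\
&=y(S_{i_0})+I(T)-I(T_{j_0})+o_\PP(r^{-1/2}).
\end{align*}
With probability tending to one, $S_{i_0}$ and $T_{j_0}$ belong to
$[r-2r^{3/4},r+2r^{3/4}]$ and $\beta\le c/r$ there. On this interval, the
$\PP$-martingale parts of $y$ and $I$ oscillate by $O_\PP(r^{-5/8})$, and their
drifts by $O_\PP(r^{-3/4})$. Hence $\chi-\log S_1=\zeta(r)+o_\PP(r^{-1/2})$. Since
$\zeta(r)=O_\PP(r^{-1/2})$ by \eqref{zeta}, we get
\begin{equation}
\Phi=f(r,\zeta(r))\,(1+o_\PP(1)).\label{Phi}
\end{equation}

\noindent\textbf{Step 5: conclusion.} By \eqref{dPdQ}, \eqref{M} and \eqref{Phi},
$\Phi M\,d\QQ/d\PP\to1$ in $\PP$-probability. For every $B$,
\[
\PP\big((e_1,\dots,e_k)\in B\big)\le\int\II_{\{(e_1,\dots,e_k)\in B\}}\Phi M\,d\QQ
+\EE\Big(1-\Phi M\frac{d\QQ}{d\PP}\Big)_+ .
\]
The last term does not depend on $B$ and tends to zero by bounded convergence. The
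lemma now follows from \eqref{mass}.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th3}}

Lemma \ref{lem2} and \eqref{ej} give Theorem \ref{th3} and \eqref{erm}. Since
$\mathbf R_k$ is in one-to-one correspondence with the first $k$ scaled
log-spacings, \eqref{transfer} will follow once \eqref{erm} is proved for the scaled
log-spacings $V_j^*$ of $X^*$.

From the definition of $\psi$ and $-d\log\Hb^{(1)}/d\log x=\Hb/(\Hb^{(1)}\gamma_F)$, we
get $d\log U_*(t)/d\log t=\gamma_F(U^{(1)}(t))$. After the Poisson approximation on
$(0,a(s^*)]$, we may therefore write $V_j^*=j\int_{T_j}^{T_{j+1}}g(s)\,ds/s$, where now
$\pi\equiv1$ and $g$ is the same function as before. Given $T$, the vector
$(T_1,\dots,T_k)$ has density $k!\,T^{-k}$. Its map to $(V_1^*,\dots,V_k^*)$ is a
triangular bijection onto $(0,\infty)^k$, so the latter vector has conditional density
$\prod_{j\le k}T_j/(Tg(T_j))$. On the other hand, for $\pi\equiv1$,
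\[
D=\frac{g(T)}{g(0)}\prod_{j=1}^k\frac{e^{-V_j^*/g(j)}}{g(j)}\cdot\frac{Tg(T_j)}{T_j}.
\]
The ratio of the density of $(g(j)\xi_j)_{j\le k}$ to this conditional density is
thus $Dg(0)/g(T)$. It tends to one in mean by Lemma \ref{lem1} and \eqref{Omega},
which completes the proof.

\subsection{Proof of Theorem \ref{th2}}

The preceding arguments hold along every sequence of cdf's $F\in\Theta_n$, which
gives the uniformity. Let $\PP_F$ be the law of the censored sample of size $n$.
Since $s^*>n\Hb(x_n)$, the number $z(s^*)$ does not depend on $F$, and neither does
the event
\[
\mathcal C:=\{z(s^*)<W_{k+1}\le x_n\}.
\]
The expected numbers of non-censored observations above $z(s^*)$ and $x_n$ are
$(4+o(1))k$ and at most $k/2$, respectively. Hence $\PP_F(\mathcal C)\to1$ uniformly.
On $\mathcal C$, the likelihood of censored data gives
$d\PP_F/d\PP_{F_0}=\ell_F/\ell_{F_0}$, where
\[
\ell_F:=\prod_{j=1}^{k+1}\frac1{\gamma_F(W_j)}\,
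\exp\Big\{-\int_{W_{k+1}}^\infty\frac{n\Hb_n(x)}{x\gamma_F(x)}\,dx\Big\}.
\]
We write $D_F$ and $g_F$ for $D$ and $g$, and put
$V_0:=\int_{W_1}^\infty n\Hb_n(x)\,dx/x$ and $V:=(V_1,\dots,V_k)$. On $\mathcal C$,
the definition of $D_F$ reads
\begin{equation}
D_F\,\ell_F=\gamma_1^{-1}e^{-V_0/\gamma_1}J_F(V),\qquad
J_F(V):=\prod_{j=1}^k\frac{e^{-V_j/g_F(j)}}{g_F(j)},\label{factor}
\end{equation}
where $\gamma_1$ is the tail index of $F_0$.

Consider the finite measures $\widetilde\PP_F:=\II_{\mathcal C}D_F\cdot\PP_F$. The law
of the points in $(0,s^*]$ has a bounded density with respect to its Poisson
approximation. Indeed, on configurations of $j$ points this density is
$\mathrm{Po}_{n-s^*}(n-j)/\mathrm{Po}_n(n)\le c$, where $\mathrm{Po}_\lambda$ is the
Poisson mass function. Lemma \ref{lem1} therefore shows that $\widetilde\PP_F-\PP_F$
tends to zero in total variation, uniformly over $\Theta_n$.

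By \eqref{factor}, $d\widetilde\PP_F/d\widetilde\PP_{F_0}=J_F(V)/J_{F_0}(V)$ is a function
of $V$, that is, of $\mathbf R_k(\widehat X)$. Let $\mathcal M_n$ be the conditional law
of the sample given $\mathbf R_k(\widehat X)$ under $\widetilde\PP_{F_0}$. For every $F$,
it maps the image of $\widetilde\PP_F$ under $\mathbf R_k(\widehat X)$ exactly onto
$\widetilde\PP_F$. Markov kernels do not increase total variation, so replacing
$\widetilde\PP_F$ by $\PP_F$ on both sides proves the theorem.

\subsection{Proof of the proposition}

By \eqref{top}, $\psi$ and $U^{(1)}$ are regularly varying with indices $1/p$ and
$\gamma$. So $U_*$ is regularly varying with index $\gamma_1$.

Put $R(x):=\log x+\gamma_1\log\Fb(x)$. Condition \eqref{second} means that
\[
\Psi_x(y):=\frac{R(xy)-R(x)}{A_1(x)}\to\Psi(y):=\frac{y^{\tau_1/\gamma_1}-1}{\tau_1}.
\]
By Theorem B.2.18 of de Haan and Ferreira (2006), for all $\epsilon,y_0>0$,
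\begin{equation}
\sup_{y\ge y_0}y^{-\epsilon}|\Psi_x(y)-\Psi(y)|\to0,\quad\text{as }x\to\infty.
\label{unif}
\end{equation}
Since $-d\Hb^{(1)}=\Hb\,dF/\Fb$, we have
$d\log\psi+\gamma_1\,d\log\Hb^{(1)}=(\Hb/\Hb^{(1)})\,dR$. With $x:=U^{(1)}(t)$, it
follows that
\[
\frac{\log\{U_*(tz)/U_*(t)\}-\gamma_1\log z}{A_*(t)}
=\int_1^{U^{(1)}(tz)/x}\frac{\Hb(xy)}{\Hb^{(1)}(xy)}\,d\Psi_x(y).
\]
The upper limit tends to $z^\gamma$. On compact subsets of $(0,\infty)$, the
integrand tends to $1/p$ uniformly and, as a ratio of monotone functions, has
uniformly bounded variation. An integration by parts and \eqref{unif} allow us to
replace $\Psi_x$ by $\Psi$. The limit is
$\Psi(z^\gamma)/p=(z^{p\tau_1}-1)/(p\tau_1)$, as claimed.

\subsection{Proof of the corollary and optimality of $L_\rho$}\label{sublast}

Put $h:=U^{(1)}(n/k)$, and $w_j:=0$ for $j=0$ and $j>k$. From \eqref{V} and the
definition of $R$,
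\[
\sqrt k\,(\widetilde\gamma_{1,L}-\gamma_1)=\gamma_1\sqrt k\sum_{j=1}^kw_j(E_j-1)
+\sqrt kA_*(n/k)\int_0^\infty\phi_n\,d\Psi_h,
\]
where $\phi_n(y):=n\Hb_n(hy)\,w_{n\Hb_n^{(1)}(hy)}$. By Theorem \ref{th3} and
Lindeberg's theorem, the first term converges in distribution to
$\mathcal N(0,\gamma_1^2\int L^2)$.

The function $\phi_n$ vanishes for large $y$ and, with probability tending to one,
for $y\le1/2$. On $[2^i,2^{i+1}]$, $i\ge-1$, its supremum and variation are at most
$cn\Hb_n(2^ih)/k$. By Potter's bounds, this has mean at most $c2^{-i/(2\gamma)}$. An
integration by parts and \eqref{unif} give $\int\phi_n\,d(\Psi_h-\Psi)=o_\PP(1)$.
For almost every $y$, $\phi_n(y)$ tends in mean to
$p^{-1}y^{-1/\gamma}L(y^{-1/\gamma})\II_{\{y>1\}}$. By dominated convergence,
\[
\int_0^\infty\phi_n\,d\Psi\overset{\PP}{\to}
\frac1{p\gamma_1}\int_1^\infty L(y^{-1/\gamma})\,y^{-1/\gamma+\tau_1/\gamma_1}\frac{dy}y
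=\int_0^1u^{-p\tau_1}L(u)\,du,
\]
which proves the corollary.

Finally, extend kernels by zero to $(0,\infty)$. The quantity
$(\int L^2)^\rho\int u^\rho L$ is unchanged when $L(u)$ is replaced by $tL(tu)$, so we
may assume that $\int u^\rho L=\int u^\rho L_\rho$. For $L\ge0$, we then have
\[
\int LL_\rho\ge(1+1/\rho)\int_0^\infty(1-u^\rho)L(u)\,du=\int L_\rho^2 .
\]
Hence $\int L^2\ge\int L_\rho^2+\int(L-L_\rho)^2$, which is the optimality property
used in Section \ref{sec3}.

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aalen, O.O. and Hoem, J.M., 1978. Random time changes for multivariate counting
processes. \emph{Scand. Actuar. J.}, 81--101.

Barbour, A.D. and Hall, P., 1984. On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

Barlow, R.E. and Proschan, F., 1969. A note on tests for monotone failure rate
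based on incomplete data. \emph{Ann. Math. Statist.} 40, 595--600.

Beirlant, J., Bardoutsos, A., de Wet, T. and Gijbels, I., 2016. Bias reduced tail
estimation for censored Pareto type distributions. \emph{Statist. Probab. Lett.}
109, 78--88.

Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G., 1999. Tail index
estimation and an exponential regression model. \emph{Extremes} 2, 177--200.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A., 2007. Estimation of
the extreme value index and extreme quantiles under random censoring.
\emph{Extremes} 10, 151--174.

Beirlant, J., Worms, J. and Worms, R., 2019. Estimation of the extreme value index
in a censorship framework: asymptotic and finite sample behavior.
\emph{J. Statist. Plann. Inference} 202, 31--56.

Bladt, M., Albrecher, H. and Beirlant, J., 2021. Trimmed extreme value estimators
for censored heavy-tailed data. arXiv:2105.05523.

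Bladt, M. and \O hlenschl\ae ger, C., 2024. Censored and extreme losses: functional
convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation.
arXiv:2312.10499.

Cs\"org\H{o}, S., Deheuvels, P. and Mason, D., 1985. Kernel estimates of the tail
index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

Delyon, B. and Hu, Y., 2006. Simulation of conditioned diffusion and application to
parameter estimation. \emph{Stochastic Process. Appl.} 116, 1660--1675.

Drees, H. and Kaufmann, E., 1998. Selecting the optimal sample fraction in
univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes
under random censoring. \emph{Bernoulli} 14, 207--227.

Ethier, S.N. and Kurtz, T.G., 1986. \emph{Markov Processes: Characterization and
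Convergence}. Wiley.

Feuerverger, A. and Hall, P., 1999. Estimating a tail exponent by modelling
departure from a Pareto distribution. \emph{Ann. Statist.} 27, 760--781.

Guesmia, N.E., Necir, A. and Meraghni, D., 2025. Nelson-Aalen kernel estimator to
the tail index of right censored Pareto-type data. arXiv:2505.09152.

de Haan, L. and Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}.
Springer.

Kendall, D.G., 1966. Branching processes since 1873. \emph{J. London Math. Soc.}
41, 385--406.

Necir, A., Guesmia, N.E. and Meraghni, D., 2026. Weighted and truncated tail index
estimation under random censoring: a unified full-range framework.
arXiv:2605.13650.

Necir, A. and Soltane, L., 2021. Kernel estimation for the tail index of a
right-censored Pareto-type distribution. arXiv:2110.07459.

Reiss, R.-D., 1989. \emph{Approximate Distributions of Order Statistics}. Springer.

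R\'enyi, A., 1953. On the theory of order statistics. \emph{Acta Math. Acad. Sci.
Hungar.} 4, 191--231.

Worms, J. and Worms, R., 2014. New estimators of the extreme value index under
random right censoring, for heavy-tailed distributions. \emph{Extremes} 17,
337--358.
\par}

\end{document}
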